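\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tX}{\mathbf{X}}
\newcommand{\tY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{The Sharp Exactness Threshold of the Semidefinite Relaxation for Matching Moderately Sparse Random Graphs,\\ and a Lift that Surpasses It}
\author{Claude}
\date{Autonomous unpublished manuscript}

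\begin{document}
\maketitle

\begin{abstract}
The standard semidefinite relaxation of the Quadratic Assignment Problem often returns an optimal permutation. We determine how much noise it withstands when matching two correlated Erd\H{o}s--R\'enyi graphs whose average degree $d$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Let $L=\log n/\log d$, and let $\eps$ be the probability that an edge of one graph is missing from the other. There is a sharp threshold at $\eps=2\pi^2/L^2$. Below it, the planted permutation is with high probability the unique optimal solution. Above it, the relaxation is not exact, and every optimal solution gives vanishing weight to the planted permutation. We also show that one round of lift-and-project changes the order of the tolerated noise: in the same range of degrees, the lifted relaxation is exact for $\eps\le C/L$, for every constant $C$. Both exactness results persist when an adversary makes up to $\eps d$ edits at each vertex of a random graph. The main step is to prove that a fractional matching that preserves almost all edges cannot, away from the planted permutation, correlate walks longer than the diameter.
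\end{abstract}

\emph{Keywords}: Graph matching, quadratic assignment, sharp thresholds, lift-and-project

\section{Introduction}

Suppose we are handed two networks that are noisy copies of each other, with the node labels of one erased. Graph matching asks for the correspondence of nodes under which the most edges agree. If $A$ and $B$ are the adjacency matrices, this is the instance
\begin{equation}\label{eq:qap}
\max_{\pi\in S_n}\ \sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}
\end{equation}
of the Quadratic Assignment Problem (QAP).

The problem is NP-hard, yet a standard semidefinite relaxation solves many instances outright. Chen and Soh \cite{CS} set out to describe these instances. They gave a sufficient condition for exactness, found numerically that the relaxation is exact on most pairs of small graphs, and named graph matching as an application in which exactness should be understood next. We answer this question, with the sharp constant, for a range of sparse random graphs.

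\subsection{Semidefinite Relaxations}

Let $\mathrm{DS}(n)$ be the set of doubly stochastic matrices. For $X\in \mathrm{DS}(n)$, let $\bx$ be the vector of its entries, indexed by pairs $ik$. The variable $\tX_{ik,jl}$ stands for the product $X_{ik}X_{jl}$. The relaxation studied in \cite{CS}, which goes back to \cite{ZKRW}, is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{X,\tX}\quad&\val(\tX):=\sum_{i,j,k,l}A_{ij}B_{kl}\tX_{ik,jl}\\
\text{s.t.}\quad&\tX\succeq\bx\bx^T,\qquad \tX\ge0,\qquad X\in\mathrm{DS}(n),\\
&\textstyle\sum_{i,j}\tX_{ik,jl}=1\ \text{ for all }k,l,\qquad\sum_{k,l}\tX_{ik,jl}=1\ \text{ for all }i,j,\\
&\tX_{ik,jl}=0\ \text{ if exactly one of $i=j$ and $k=l$ holds.}
\end{aligned}
\end{equation}
It is \emph{exact} if its value equals that of \eqref{eq:qap}.

A feasible point has Gram vectors $v_0,v_{ik}$ with $|v_0|=1$, $X_{ik}=\langle v_0,v_{ik}\rangle$ and $\tX_{ik,jl}=\langle v_{ik},v_{jl}\rangle$. The constraints give $|\sum_kv_{ik}-v_0|^2=1-2+1=0$, and likewise for columns. Hence
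\begin{equation}\label{eq:marg}
\sum_kv_{ik}=\sum_iv_{ik}=v_0,\qquad \sum_l\tX_{ik,jl}=\sum_j\tX_{ik,jl}=X_{ik}=\tX_{ik,ik}.
\end{equation}

\emph{The lifted relaxation.} We also apply one round of the lift-and-project procedure of \cite{LS} to \eqref{eq:sdp}. Call a feasible point \emph{lifted} if for each pair $s$ there is a feasible point $(X^s,\tX^s)$ such that $X_sX^s_t=\tX_{s,t}$ and the array $\tY_{s,t,u}:=X_s\tX^s_{t,u}$ is symmetric in $s,t,u$. One may think of $(X^s,\tX^s)$ as the solution conditioned on the assignment $s$. Every permutation is lifted. Maximizing $\val$ over lifted points is a semidefinite program of polynomial size in $(X,\tX,\tY)$.

\section{Our Contributions and Related Work}

\subsection{Our Contributions}

All our results concern random graphs of average degree $d$ with $d=(\log n)^{\omega(1)}$ and $d=n^{o(1)}$. Their diameter is asymptotic to $L=\log n/\log d$. Theorem \ref{thm:sharp} shows that \eqref{eq:sdp} has an all-or-nothing transition at noise $2\pi^2/L^2$, and computes its value on both sides. Theorem \ref{thm:lift} shows that the lifted relaxation tolerates noise $C/L$ for every constant $C$. Theorem \ref{thm:adv} extends both exactness results to adversarial noise. We do not determine the threshold of the lifted relaxation.

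\subsection{Related Work}

{\bf Exactness conditions.} Aflalo, Bronstein and Kimmel \cite{ABK} and Ling \cite{Ling} prove exactness of convex relaxations when the perturbation is small relative to the eigenvalue gaps of $A$. The condition of Chen and Soh \cite{CS} is a system of linear inequalities and needs no spectral gap. For noiseless graph isomorphism, Man\v{c}inska, Roberson and Varvitsiotis \cite{MRV} characterize the doubly nonnegative relaxation by showing that a perfect solution respects both matrix products and entrywise products. Section \ref{sec:long} uses an approximate form of this idea.

{\bf Random graph matching.} The statistical limits are known \cite{WXY}, and combinatorial algorithms tolerate constant random noise \cite{MRT,MWXY}. Among convex methods, a regularized quadratic relaxation succeeds after rounding at inverse polylogarithmic noise \cite{FMWX}. For Gaussian matrices, the noise at which the Birkhoff relaxation moves away from the planted permutation is known up to subpolynomial factors \cite{MVVW}. Adversarial perturbations are studied in \cite{OWWZ,AH}, and an efficient algorithm for dense graphs with a small corrupted principal submatrix is given in \cite{Li}.

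{\bf Techniques.} Nonbacktracking polynomials and Gauss quadrature were used in \cite{BKM} to analyze the Lov\'asz theta function of random regular graphs. Our extremal polynomial problem is a discrete analog of the three-dimensional Bohman problem solved in \cite{EGR}. Our moment calculations follow the theory of graph matrices \cite{AMP,JPRTX}; see \cite{PX,XFQT} for recent sharp estimates. The square-root cancellation in Lemma \ref{lem:tensor} is modeled on quantum expanders \cite{Has}.

{\bf Our work in relation to prior work.} The exactness results above are sufficient conditions. We locate the point at which exactness ends. For random noise the relaxation \eqref{eq:sdp} turns out to be weaker than the algorithms of \cite{MRT,MWXY}. On the other hand, it certifies optimality and tolerates adversarial noise at the same scale. It also remains exact far beyond the range in which the certificates of \cite{CS} exist (Proposition \ref{prop:linear}).

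\section{Main Results}

Let $G$ and $H$ be random graphs on $[n]$ with adjacency matrices $A$ and $B$. The pairs $(A_e,B_e)$ are independent over the edges $e$ of the complete graph, and
$$
\Pr(A_e=1)=\Pr(B_e=1)=p,\qquad\Pr(A_e=B_e=1)=(1-\eps)p,
$$
where $\eps=\eps(n)\in[0,1]$. Both relaxations commute with relabeling, so we have taken the planted permutation to be the identity. The \emph{planted point} is $X=I$, $\tX=\bx\bx^T$. Put $d=np$. We assume throughout that
\begin{equation}\label{eq:regime}
\frac{\log d}{\log\log n}\to\infty\qquad\text{and}\qquad L:=\frac{\log n}{\log d}\to\infty,
\end{equation}
and we set $\eps_*=2\pi^2/L^2$. We write w.h.p.\ for ``with probability tending to one''.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:regime} and fix $\eta>0$. The following hold w.h.p.
\begin{enumerate}
\item If $\eps\le(1-\eta)\eps_*$, then the planted point is the unique optimal solution of \eqref{eq:sdp}.
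\item If $\eps\ge(1+\eta)\eps_*$, then \eqref{eq:sdp} is not exact, and every optimal solution has $\tr X=o(n)$.
\item The optimal value of \eqref{eq:sdp} is $nd\,(1-\min\{\eps,\eps_*\}+o(\eps_*))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lift}
Assume \eqref{eq:regime} and fix $C>0$. If $\eps\le C/L$, then w.h.p.\ the planted point is the unique optimal solution of the lifted relaxation.
\end{theorem}

Both theorems rest on a bound for the part of a feasible point that disagrees with the identity. Let $\tau=n-\tr X$. By \eqref{eq:marg}, $\tau=0$ only at the planted point. If $\tau>0$, let $\rho$ be the matrix $\tX/\tau$ with all rows and columns indexed by pairs $ii$ set to zero. It is positive semidefinite (PSD), entrywise nonnegative, and has trace one. Define
$$
\br PQ=\sum_{i,j,k,l}\rho_{ik,jl}P_{ij}Q_{kl}=\tr\rho(P\otimes Q).
$$

\begin{theorem}\label{thm:master}
Assume \eqref{eq:regime} and fix $C>0$. For any $\eps$, the following hold w.h.p.
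\begin{enumerate}
\item[(a)] Every feasible point with $\tau>0$ has $\br AB\le d\,(1-(1-o(1))\eps_*)$.
\item[(b)] Every lifted point with $\tau>0$ has $\br AB\le d\,(1-C/L)$.
\item[(c)] Some feasible point has value at least $nd\,(1-(1+o(1))\eps_*)$.
\end{enumerate}
\end{theorem}

We prove (a) and (b) in Sections \ref{sec:upper} and \ref{sec:long}, and (c) in Section \ref{sec:lower}.

We remark informally on where the two scales come from. Suppose a fractional matching that avoids the identity preserves a fraction $\beta_\ell$ of the pairs at distance $\ell$. The PSD constraint makes $\beta_\ell$ behave like a radial positive definite function on $\mathbb R^3$. Randomness forces this function to vanish beyond $\ell=L$. The least possible value of $1-\beta_1$ is then $2\pi^2/L^2$. A lifted point also satisfies $\beta_{2\ell}\gtrsim\beta_\ell^2$, so its profile cannot reach zero by $\ell=L$ unless $1-\beta_1\gg1/L$.

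\emph{Conventions.} Error terms are uniform over the feasible points under discussion. A quantity is \emph{negligible}, written $\negl$, if it is $O(d^{-c})$ for a constant $c>0$. By \eqref{eq:regime}, $(\log n)^{O(1)}\negl=\negl$ and $(\log n)^{O(L)}=n^{o(1)}$. Let $J$ be the all-ones matrix, let $\hA=(A-p(J-I))/\sqrt d$, and define $\hB$ likewise. We use the following standard facts, which hold w.h.p.
\begin{enumerate}
\item[(F1)] All degrees are $d+O(d^{0.6})$ in $G$ and $H$, and $(1-\eps)d+O(d^{0.6})$ in $G\cap H$.
\item[(F2)] Any two vertices have at most two common neighbors in $G\cup H$.
\item[(F3)] For fixed $\eta>0$, every sphere of radius $\ell\le(1-\eta)L$ in $G$ or $H$ has size $d^\ell(1+O(d^{-1/3}))$.
\item[(F4)] $\|\hA\|,\|\hB\|\le2+d^{-1/5}$.
\end{enumerate}
Here (F1) is Chernoff's bound, (F3) is the same bound applied along a breadth-first search, and (F2) is a first moment estimate. Fact (F4) follows from Vu's bound $\|A-\E A\|\le2\sqrt d+O(d^{1/4}\log n)$, valid for $d\gg\log^4n$ \cite{Vu}.

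\section{Exactness under Specific Noise Models}

In this section we deduce our exactness results from Theorem \ref{thm:master}. Put $w_i=v_0-v_{ii}$ and $m_i=|w_i|^2=1-X_{ii}$, so that $\tau=\sum_im_i$. Let $\bar w$ be the average of the $w_i$. Then
\begin{equation}\label{eq:moved}
1-\tX_{ii,jj}=\tfrac12(m_i+m_j)+\tfrac12|w_i-w_j|^2.
\end{equation}
Split $\val(\tX)$ according to whether $i=k$ and whether $j=l$. Since $\tX_{ii,jl}\le X_{jl}$, fact (F2) shows that the terms in which exactly one equality holds contribute at most $4\tau$. So, by (F1) and \eqref{eq:moved},
\begin{equation}\label{eq:split}
\val(\tX)-\langle A,B\rangle\le\tau\big(\br AB-(1-\eps-\negl)d\big)-\tfrac12\sum_{i,j}A_{ij}B_{ij}|w_i-w_j|^2.
\end{equation}

\subsection{Random Noise}

\begin{proof}[Proof of Theorems \ref{thm:sharp} and \ref{thm:lift}]
Under the hypotheses of Theorem \ref{thm:sharp}(1) or Theorem \ref{thm:lift}, Theorem \ref{thm:master} makes the right side of \eqref{eq:split} negative whenever $\tau>0$. This proves both statements.

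In general, \eqref{eq:split} and Theorem \ref{thm:master}(a) give
$$
\frac{\val(\tX)}{nd}\le1-\eps_*-\frac{\tr X}{n}(\eps-\eps_*)+o(\eps_*).
$$
Comparing with the planted point and with Theorem \ref{thm:master}(c) proves part 3. It also shows that optimal solutions have $\tr X=o(n)$ in part 2.

It remains to show that no permutation $\pi$ with $o(n)$ fixed points is optimal. The edges of $G$ fixed by $\pi$ number $o(nd)$. The pairs $e$ with $\pi(e)\ne e$ split into three classes, within each of which the variables $A_eB_{\pi(e)}$ are independent with mean $p^2$. A class sums to more than $nd/20$ with probability at most $(60p)^{nd/20}=o(1/n!)$. So w.h.p.\ every such $\pi$ has value below $nd/2$.
\end{proof}

\subsection{Adversarial Perturbations}

\begin{theorem}\label{thm:adv}
Assume \eqref{eq:regime} and fix $\eta,C>0$. W.h.p.\ $G$ has the following property. Let $H$ be any graph on $[n]$, and let $\Delta$ be the maximum degree of the symmetric difference of $G$ and $H$. The planted point is the unique optimal solution of \eqref{eq:sdp} if $\Delta\le(1-\eta)\eps_*d$, and of the lifted relaxation if $\Delta\le Cd/L$.
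\end{theorem}

\begin{proof}
Apply \eqref{eq:split} with $B=A$, that is, with $\eps=0$. Let $s=\sum_i|w_i-\bar w|^2$. By (F1) and (F4), $\frac12\sum A_{ij}|w_i-w_j|^2\ge ds/2$. Changing the entry $(k,l)$ of $B$ changes the left side of \eqref{eq:split} by at most
$$
\Big|\sum_{i,j}\tX_{ik,jl}(A_{ij}-A_{kl})\Big|\le1-\tX_{kk,ll}.
$$
By \eqref{eq:moved}, all the changes together amount to at most $\Delta\tau+2\Delta s$. Since $2\Delta\le d/2$, the value of $\tX$ exceeds that of the planted point by at most $\tau(\br AA-d+\Delta+d\cdot\negl)$. For $\tau>0$ this is negative by Theorem \ref{thm:master}, used with $C+1$ in place of $C$.
\end{proof}

Random noise produces $\Delta=2\eps d+O(d^{0.6})$. So by Theorem \ref{thm:sharp}(2), the bound for \eqref{eq:sdp} is within a factor of two of the best possible.

\section{Proof of the Upper Bounds}\label{sec:upper}

\subsection{Walks and Polynomials}

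Define the Chebyshev polynomials by $U_\ell(2\cos\theta)=\sin((\ell+1)\theta)/\sin\theta$. They satisfy $xU_\ell=U_{\ell+1}+U_{\ell-1}$, and they are orthonormal for the semicircle law $\sigma$ on $[-2,2]$. We write $g=\sum g_\ell U_\ell$, and $\|g\|$ for the norm in $L^2(\sigma)$. For $\ell=O(L)$ and $|x|\le2+d^{-1/5}$, one has $|U_\ell(x)|\le2(\ell+1)$ and $|U_\ell'(x)|=O(\ell^3)$. So by (F4) we may treat the spectra of $\hA$ and $\hB$ as lying in $[-2,2]$, at negligible cost.

For a matrix $P$, let $|P|_r$ be the largest $\ell^r$ norm of a row or column. Let $N_\ell(i,j)$ be the sum of $\prod_s\hA_{x_{s-1}x_s}$ over all walks $i=x_0,\dots,x_\ell=j$ in the complete graph that are \emph{nonbacktracking}, meaning $x_{s+1}\ne x_{s-1}$. Let $D_\ell$ and $D'_\ell$ be the indicator matrices of the pairs at distance $\ell$ in $G$ and in $H$. The next two lemmas apply to both graphs and are proved in the appendices.

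\begin{lemma}\label{lem:walks}
Fix $M$. W.h.p., for all $1\le\ell\le ML$,
$$
\|N_\ell-U_\ell(\hA)\|\le d^{-1/3},\qquad|N_\ell|_1\le(3\sqrt d)^\ell,\qquad|N_\ell|_\infty\le(\log n)^{3\ell}d^{-\min\{\ell,L\}/2}.
$$
For $i\ne j$, the walks that are not paths contribute to $N_\ell(i,j)$ a term with second moment at most $n^{-2+o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:dist}
Fix $\eta\in(0,1)$. There is $c>0$ such that w.h.p., after the rows and columns of at most $n^{1-c}$ vertices are deleted,
$$
D_\ell=d^{\ell/2}\big(U_\ell(\hA)+S_\ell\big)+\frac{d^\ell}n(J-I+F_\ell)\qquad\text{for all }1\le\ell\le(1-\eta)L.
$$
Here $S_\ell$ and $F_\ell$ are symmetric, $F_\ell$ has zero diagonal, and $\|S_\ell\|,|F_\ell|_\infty\le d^{-1/4}$.
\end{lemma}

\subsection{Correlations Between Walks}

Let $\Gamma_{ij}=\langle w_i,w_j\rangle$. By \eqref{eq:marg},
\begin{equation}\label{eq:gamma}
\sum_{k,l}\rho_{ik,jl}=\sum_{k,l}\rho_{ki,lj}=\Gamma_{ij}/\tau\le\min\{m_i,m_j\}/\tau.
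\end{equation}
Since $\rho$ is PSD and nonnegative, it follows that
\begin{equation}\label{eq:bounds}
|\br PQ|\le\min\big\{\|P\|\|Q\|,\ |P|_1|Q|_\infty,\ |P|_\infty|Q|_1,\ |P|_2|Q|_2\big\}.
\end{equation}
For polynomials we abbreviate $\br gf=\br{g(\hA)}{f(\hB)}$ and $c_{\ell,m}=\br{U_\ell}{U_m}$. Then $c_{0,0}=1$, and \eqref{eq:bounds} gives $c_{1,1}=\br AB/d+\negl$.

\begin{lemma}\label{lem:table}
Fix $\eta$ and $M$. W.h.p.\ the following hold for degrees up to $ML$.
\begin{enumerate}
\item[(i)] Let $\ell<m$. If $\ell\le1$, or if $\ell\le(1-\eta)L$ and $m\ge L$, then $c_{\ell,m}$ and $c_{m,\ell}$ are negligible.
\item[(ii)] $|g(\hA)|_2,|g(\hB)|_2\le2\|g\|$. Hence $|\br gf|\le4\|g\|\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the cases listed in (i), Lemma \ref{lem:walks} shows that $|N_\ell|_1|N_m|_\infty$ is negligible. Now apply \eqref{eq:bounds}. For (ii), the squared norm of row $i$ is $\|g\|^2+\sum_{\ell\ge1}(g^2)_\ell U_\ell(\hA)_{ii}$. Here $|(g^2)_\ell|\le(\ell+1)\|g\|^2$, and $U_\ell(\hA)_{ii}$ is negligible by Lemma \ref{lem:walks}.
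\end{proof}

Call a feasible point with $\tau>0$ \emph{competitive} if $\br AB\ge d(1-L^{-1/2})$. Only these points matter in Theorem \ref{thm:master}(a) and (b). We show that they move all vertices about equally, however small $\tau$ is. Obtain $\rho'$ from $\rho$ by setting to zero the rows and columns $ik$ with $\max\{m_i,m_k\}>4\tau/n$. Let $\br\cdot\cdot'$ be the corresponding form, and let $\Xi=\hA\otimes I-I\otimes\hB$.

\begin{lemma}\label{lem:flat}
W.h.p., every competitive point satisfies the following.
\begin{enumerate}
\item[(i)] $|\br PQ-\br PQ'|\le o(1)\,|P|_2|Q|_2$ for all $P,Q$.
\item[(ii)] The measure $\mu(i,j,k,l)=\rho'_{ik,jl}/n$ has mass at most one, and its marginals on $(i,j)$ and on $(k,l)$ are at most $4/n^2$. In particular $|\br PQ'|\le4\|P\|_F\|Q\|_F/n$.
\item[(iii)] $\tr\rho'\Xi^2=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Gamma$ is PSD with trace $\tau$. So \eqref{eq:gamma} and (F4) give
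$$\tau\br AB\le\langle A,\Gamma\rangle\le dn|\bar w|^2+3\sqrt d\,\tau.$$
Hence $\sum_i|w_i-\bar w|^2=\tau-n|\bar w|^2=o(\tau)$. If $m_i>4\tau/n$, then $|w_i-\bar w|\ge|w_i|/2$. So these $m_i$ sum to $o(\tau)$. Parts (i) and (ii) now follow from \eqref{eq:gamma} and Cauchy--Schwarz.

Next, $\tr\rho\Xi^2=2+c_{2,0}+c_{0,2}-2c_{1,1}=o(1)$. Write $\rho=RR^T$. Passing to $\rho'$ removes rows of $R$ of total squared norm $o(1)$. Since $\|\Xi\|\le5$, this proves (iii).
\end{proof}

The next statement is the main step. It is proved in Section \ref{sec:long}.

\begin{proposition}\label{prop:long}
Fix $\eta>0$ and $M$. Let $g$ and $f$ be deterministic polynomials of norm one in the span of $\{U_\ell:(1+\eta)L<\ell\le ML\}$. Then the supremum of $|\br gf|$ over competitive points tends to zero in probability.
\end{proposition}

\subsection{Two Extremal Polynomials}

\begin{lemma}\label{lem:f}
For each integer $r\ge3$ there is a polynomial $f\ge0$ of degree $2r-4$ with $f_0=1$, $f_1=2\cos(\pi/r)$ and $0\le f_\ell\le\ell+1$. Moreover,
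$$k_f(x,y):=\sum_\ell\frac{f_\ell}{\ell+1}U_\ell(x)U_\ell(y)\ge0\qquad\text{on }[-2,2]^2.$$
\end{lemma}

\begin{proof}
Take $f=\frac2r\big(\sum_{j=1}^{r-1}\sin(j\pi/r)U_{j-1}\big)^2$. Orthonormality and the recurrence give $f_0$ and $f_1$. Products of the $U_j$ have nonnegative coefficients, and $f_\ell=\int fU_\ell\,d\sigma\le\ell+1$. Finally, $U_\ell(2\cos\alpha)U_\ell(2\cos\beta)/(\ell+1)$ is the average of $U_\ell$ over $[2\cos(\alpha+\beta),2\cos(\alpha-\beta)]$. So $k_f$ is an average of $f$.
\end{proof}

\begin{lemma}\label{lem:g}
Fix a small $\delta>0$. For large $L$ there is a polynomial $g=\lambda-\gamma x+h$, nonnegative on $[-2,2]$, with
$$
\lambda=2-\frac{4\pi^2+O(\delta)}{L^2},\qquad\gamma=\cos\frac{\pi}{\lceil L/\delta\rceil},\qquad\|h\|=O_\delta(L^{-7/2}),
$$
where $h$ lies in the span of $\{U_\ell:(1+\delta)L<\ell\le2L/\delta\}$.
\end{lemma}

\begin{proof}
Write $x=2\cos\theta$ with $\theta\in[0,\pi]$. Let $r=\lceil(\frac12+2\delta)L\rceil$, $s=\lceil\delta L\rceil$ and $\lambda_0=2\cos((1-\delta)\pi/r)$. Let $\psi(\theta)=1/\delta$ if $r\theta/\pi$ is within $\delta/2$ of an integer, and $\psi(\theta)=0$ otherwise. Define
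$$
\chi(\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^4,\qquad g^{(1)}=(\lambda_0-x)(1-\chi+\chi\psi)=\lambda_0-x+h^{(1)}.
$$
The function $\psi-1$ has only frequencies at least $2r$, the cutoff $\chi$ has degree at most $2\delta L$, and $2\cos j\theta=U_j-U_{j-2}$. So $h^{(1)}=(\lambda_0-x)\chi(\psi-1)$ is orthogonal to all polynomials of degree at most $(1+\delta)L$. The bound $0\le\chi\le\min\{1,(\pi/s\theta)^4\}$ gives
$$
\|h^{(1)}\|^2=O_\delta(1)\int_0^\pi(\theta^2+L^{-2})^2\chi^2\theta^2\,d\theta=O_\delta(L^{-7}).
$$

The negative part $u\ge0$ of $g^{(1)}$ is supported on $\theta<(1-\delta)\pi/r$. There $|\lambda_0-x|=O(L^{-2})$ and $1-\chi=O(\delta^2)$, and $\psi$ vanishes unless $\theta\le\delta\pi/2r$. Therefore $\int u\,d\sigma=O(\delta^2L^{-5})$ and $\|u\|=O_\delta(L^{-7/2})$. Let $\bar u$ be the projection of $u$ onto degrees at most $(1+\delta)L$. Its supremum norm $c$ is $O(L^3)\int u\,d\sigma=O(\delta^2L^{-2})$. Thus
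$$
g^{(2)}:=g^{(1)}+u+c-\bar u=(\lambda_0+c)-x+(h^{(1)}+u-\bar u)\ge0.
$$
Take $g(x)=\int k_f(x,y)g^{(2)}(y)\,d\sigma(y)$, where $f$ comes from Lemma \ref{lem:f} with parameter $\lceil L/\delta\rceil$. This preserves nonnegativity and multiplies the $\ell$th coefficient by $f_\ell/(\ell+1)\in[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:master}(a)}

Fix $0<\eta<\delta$ and consider a competitive point. Take $g$ from Lemma \ref{lem:g}, and take $f$ from Lemma \ref{lem:f} with parameter $\lceil L/\delta\rceil$, so that $f_1=2\gamma$. Both polynomials are nonnegative on $[-2,2]$ and $\rho$ is PSD. By Lemma \ref{lem:table}(i),
$$
-\negl\le\br gf=\lambda-2\gamma^2c_{1,1}+\br hf+\negl.
$$

Split $f$ into its parts of degree at most $(1-\eta)L$, between $(1-\eta)L$ and $(1+\eta)L$, and above $(1+\eta)L$. The first part contributes negligibly to $\br hf$, by Lemma \ref{lem:table}(i). The second has norm $O(\sqrt\eta\,L^{3/2})$, so it contributes $O_\delta(\sqrt\eta\,L^{-2})$ by Lemma \ref{lem:table}(ii). The third has norm $O_\delta(L^{3/2})$, so it contributes $o(L^{-2})$ by Proposition \ref{prop:long}. Hence w.h.p.
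$$
c_{1,1}\le1-\big(2\pi^2-O(\delta)-O_\delta(\sqrt\eta)-o(1)\big)L^{-2}.
$$
Let $\eta\to0$ and then $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:master}(b)}

Fix $\eta\in(0,1/5)$, let $R=\lfloor(1-\eta)L\rfloor$, and put $\beta_\ell=d^{-\ell}\br{D_\ell}{D'_\ell}\ge0$. We first show that a lifted point satisfies
\begin{equation}\label{eq:double}
\beta_{2\ell}\ge\beta_\ell^2-\negl,\qquad\beta_{\ell+m}\ge\beta_\ell+\beta_m-1-\negl,
\end{equation}
whenever all the indices are at most $R$.

For a pair $s=ab$ with $a\ne b$, let $z^s_\ell$ be the vector with entries $d^{-\ell}D_\ell(a,i)D'_\ell(b,k)1_{i\ne k}$. The weights $X_s/\tau$ of these pairs sum to one, and $\beta_\ell=\sum_s(X_s/\tau)\langle z^s_\ell,\bx^s\rangle$. Put
$$Q_{\ell,m}=\sum_s(X_s/\tau)\,(z^s_\ell)^T\tX^sz^s_m.$$
Since $\tX^s\succeq\bx^s(\bx^s)^T$, Jensen's inequality gives $Q_{\ell,\ell}\ge\beta_\ell^2$. Let $y^s_\ell\ge z^s_\ell$ have entries $d^{-\ell}D_\ell(a,i)$. Expanding $(y^s_\ell-z^s_\ell)^T\tX^s(y^s_m-z^s_m)\ge0$ with \eqref{eq:marg} and (F3) gives $Q_{\ell,m}\ge\beta_\ell+\beta_m-1-\negl$.

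By symmetry of $\tY$ and \eqref{eq:marg}, $\sum_a\tY_{ab,t,u}=\sum_b\tY_{ab,t,u}=\tX_{t,u}$. Therefore
$$
d^{\ell+m}Q_{\ell,m}\le\sum\rho_{ik,jl}\min\{(D_\ell D_m)_{ij},(D'_\ell D'_m)_{kl}\}.
$$
The matrices $Z=D_\ell D_m-D_{\ell+m}$ and $Z'=D'_\ell D'_m-D'_{\ell+m}$ are nonnegative, with row sums $d^{\ell+m}\negl$ by (F3). The minimum above is at most $D_{\ell+m}(i,j)D'_{\ell+m}(k,l)+Z_{ij}+Z'_{kl}$. So $Q_{\ell,m}\le\beta_{\ell+m}+\negl$ by \eqref{eq:bounds}, which proves \eqref{eq:double}.

Now suppose that $\beta_1>1-C/L$. The point is then competitive, and \eqref{eq:double} gives $\beta_m\ge1-Cm/L-\negl$ for $m\le R$. Fix a power of two $K\ge2C$, and let $\ell=K\lfloor R/K\rfloor$. Repeated doubling from $\ell/K$ gives
\begin{equation}\label{eq:survive}
\beta_\ell\ge2^{-K}-\negl.
\end{equation}

For $1\le r\le R$, Lemmas \ref{lem:dist} and \ref{lem:table}(ii) give $\|U_r(\hA)-d^{-r/2}D_r\|_F^2=o(n)$. By Lemma \ref{lem:flat}, $c_{r,s}=d^{-(r+s)/2}\br{D_r}{D'_s}+o(1)$ for $1\le r,s\le R$. This is $o(1)$ if $r\ne s$, by \eqref{eq:bounds}. So the polynomials $t_r=U_r-U_{r-2}=2\cos r\theta$ satisfy
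$$\br{t_r}{t_r}=\beta_r+\beta_{r-2}+o(1)\qquad(3\le r\le R).$$

Let $m=\lceil3\eta L\rceil$ and $\Xi_m=t_m(\hA)\otimes I-I\otimes t_m(\hB)$. Since $t_m^2=2+t_{2m}$, we have $\tr\rho\Xi_m^2=4-2\br{t_m}{t_m}+\negl\le12C\eta+o(1)$. Also,
$$
\tr\rho\,\Xi_m\big(t_\ell(\hA)\otimes t_{\ell+m}(\hB)\big)=\br{t_{\ell+m}}{t_{\ell+m}}+\br{t_{\ell-m}}{t_{\ell+m}}-\br{t_\ell}{t_{\ell+2m}}-\br{t_\ell}{t_\ell}.
$$
The first term on the right is $o(1)$ by Proposition \ref{prop:long}. The next two are negligible by Lemma \ref{lem:table}(i). Since $|t_r|\le2$, Cauchy--Schwarz yields $\beta_\ell\le4\sqrt{12C\eta}+o(1)$. For $\eta$ small in terms of $C$, this contradicts \eqref{eq:survive}. \qed

\section{Long Walks Cannot Be Correlated}\label{sec:long}

We now prove Proposition \ref{prop:long}. Beyond the diameter, the entries of $\sqrt n\,g(\hA)$ are nearly Gaussian. Suppose that a nonlinear entrywise function of this matrix is correlated under $\mu$ with one of $\sqrt nf(\hB)$. By Lemma \ref{lem:flat}(iii), multiplying by $\hA$ and $\hB$ creates arbitrarily many correlated pairs of matrices. An operator norm bound rules this out. Nonnegativity of $\mu$ then rules out linear correlation as well.

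\subsection{Graph Matrices and Patterns}\label{sec:patterns}

Let $\xi_e=(A_e-p)/\sqrt p$. A \emph{shape} is a simple graph with an ordered pair of distinct \emph{terminals}; its other vertices are \emph{internal}. For a shape $\alpha$ with $v$ internal vertices, put
$$
Y_\alpha(i,j)=n^{-v/2}\sum_\varphi\prod_{e\in E(\alpha)}\xi_{\varphi(e)}.
$$
The sum is over injections $\varphi:V(\alpha)\to[n]$ sending the terminals to $i$ and $j$, so $Y_\alpha(i,i)=0$. Define $Y'_\alpha$ from $B$ in the same way.

Expand a product of $m$ entries of such matrices. The internal vertices of the $m$ shapes are called \emph{positions}; let $P$ be their number. The \emph{pattern} of a term records which positions and terminals have the same image. Let $\cH_t$ be the image of the $t$th shape. A term has mean zero unless every edge lies in at least two of the $\cH_t$, and we consider only such patterns. Let
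$$
S_t=\cH_t\cap\Big(\bigcup_{s<t}\cH_s\Big)\cap\Big(\bigcup_{s>t}\cH_s\Big).
$$
We use two facts.
\begin{enumerate}
\item[(P1)] A vertex or edge in exactly $r\ge2$ of the $\cH_t$ is in exactly $r-2$ of the $S_t$. Since $\E|\xi_e|^r\le p^{1-r/2}$, H\"older's inequality bounds the mean of the product of all edge variables by $p^{-\sum_t|E(S_t)|/2}$ in absolute value.
\item[(P2)] In the expansion of a trace, $S_t$ is nonempty if the $t$th shape connects its terminals and is neither the first nor the last factor. Indeed, a path in $\cH_t$ joins a vertex of an earlier factor to a vertex of a later one, and each of its edges belongs to an earlier or a later factor.
\end{enumerate}

A \emph{thread} is a path with length in $((1+\eta)L,ML]$. A \emph{broom} consists of a path of length $r\ge0$, the \emph{handle}, from the first terminal to a hub, together with $a\ge2$ internally disjoint threads from the hub to the second terminal. A \emph{branch} is either a thread joining the terminals or a broom with $r\ge1$. A \emph{bundle} is a collection of branches glued at their terminals. The numbers $r$ and $a$ and the number of branches are always bounded independently of $n$. Let $a_0\ge2$ be a bound for $a$.

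Put $\kappa=1+1/((1+\eta/2)L)$ and $\vartheta=(np^\kappa)^{-1/2}$. Since $np^\kappa\ge d^{\eta/(2+\eta)}$, the number $\vartheta$ is negligible. A nonempty subgraph $S$ of a bundle with $v(S)$ internal vertices satisfies
\begin{equation}\label{eq:sparse}
|E(S)|\le\kappa\,v(S)\qquad\text{and}\qquad|E(S)|\le\kappa\,(|V(S)|-1).
\end{equation}
Indeed, $S$ contains at most $(\kappa-1)v(S)$ of the threads in full. Deleting one edge from each leaves a forest that does not connect the terminals, which proves the first bound. The second follows from the first if $S$ contains a terminal. Otherwise $S$ is a forest.

Consider a product of $c$ traces with $m$ factors in total. Each factor is $Y_\alpha/\sqrt n$ or $Y'_\alpha/\sqrt n$ for a bundle $\alpha$, possibly transposed. The \emph{defect} of a pattern with $V$ distinct vertices is $D=P+m+2c-2V$. By (P1), $\sum|V(S_t)|=P+2m-2V=m-2c+D$. By (P2) and \eqref{eq:sparse}, $\sum|E(S_t)|\le\kappa D$. So the terms with this pattern contribute to the mean at most
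\begin{equation}\label{eq:weight}
n^{V-(P+m)/2}p^{-\kappa D/2}=n^c\vartheta^D.
\end{equation}

Call a position \emph{regular} if it shares its image with exactly one other position, its \emph{partner}, and with no terminal. Let $b$ be the number of irregular positions. Two branches are \emph{twins} if the partner map is a bijection between their positions.

\begin{lemma}\label{lem:twins}
Twins have the same image, so they are isomorphic and have the same unordered pair of terminals. At most $(a_0+2)b$ branches have no twin. Given $b$, the coincidences among terminals, the twins and the isomorphisms between them, there are at most $P^{O(b)}$ patterns.
\end{lemma}

\begin{proof}
An edge at a regular position can be covered a second time only at its partner. So partners have the same incident edges in the image. This proves the first claim. It also shows that the partner map is an automorphism of the forest induced on the regular positions.

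A component of this forest is either the whole interior of a branch, or one of at most $(a_0+1)b$ fragments adjacent to an irregular position. A branch without a twin either contains an irregular position or is partnered with a fragment. This proves the second claim.

For the third, choose the irregular positions and their coincidences in $P^{O(b)}$ ways. There remain $O(b)$ components. Each is a tree with at most $a_0+1$ leaves, on which the partner map is determined by its values at the leaves.
\end{proof}

\subsection{Gaussian Behavior of the Entries}

Let $Z_1,Z_2,\dots$ be linear combinations of the $Y_\gamma$ over branches $\gamma$, with coefficient vectors of bounded Euclidean norm. Define ${:}Z_1\cdots Z_s{:}$ by extending the gluing of branches multilinearly.

\begin{lemma}\label{lem:wick}
For $i\ne j$, every fixed mixed moment of the $(i,j)$ entries of such products is within $o(1)$ of the same moment of the Wick products of centered Gaussians with the covariances of the $Z_t(i,j)$.
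\end{lemma}

\begin{proof}
All factors have terminals $i$ and $j$. By (P1), the number $D=\sum_tv(S_t)$ is at least $b/3$. By \eqref{eq:sparse}, a pattern contributes at most $n^{-D/2}p^{-\kappa D/2}=\vartheta^D$. There are $(\log n)^{O(1)}$ choices of shapes, so Lemma \ref{lem:twins} shows that the patterns with $b\ge1$ contribute negligibly.

A pattern with $b=0$ is a pairing of the branches, with no pair inside a bundle, together with an isomorphism for each pair. It contributes $1-\negl$ times the product of the coefficients. The sum over these patterns is the diagram formula for Wick products \cite[Chapter 3]{Jan}.
\end{proof}

Write $\|Y\|_{\rm av}=\|Y\|_F/n$, and write $Y\approx Z$ if $\|Y-Z\|_{\rm av}\to0$ in probability. Let $F=\sum_\ell g_\ell Y_{\text{path of length }\ell}$. For fixed $a\ge2$, let
$$
Y_r=\sum_{\ell_1,\dots,\ell_a}g_{\ell_1}\cdots g_{\ell_a}\,Y_{\text{broom with handle $r$ and threads }\ell_1,\dots,\ell_a}.
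$$
Define $F'$ and $Y'_r$ in the same way from $B$, $f$ and an integer $a'\ge2$. Take $a_0=\max\{a,a'\}$.

Lemma \ref{lem:walks} gives $\sqrt n\,g(\hA)\approx F$. By Lemma \ref{lem:wick}, the off-diagonal entries of $F$ have asymptotically the moments of $N(0,1)$, and those of $Y_1,Y_2,\dots$ have the moments of independent $N(0,a!)$ variables. The same lemma gives
\begin{equation}\label{eq:wick}
\mathrm{He}_a(F)\approx{:}F^a{:}=Y_0,\qquad Y_{r_1}\circ\dots\circ Y_{r_s}\approx{:}Y_{r_1}\cdots Y_{r_s}{:}\quad\text{for distinct }r_1,\dots,r_s\ge1.
\end{equation}
Here the Hermite polynomial $\mathrm{He}_a$ and the product $\circ$ act entrywise.

\begin{lemma}\label{lem:handle}
For fixed $r$ one has $Y_r\approx U_r(\hA)Y_0$. Moreover, $\E\tr Y_0^4=O(n^3)$.
\end{lemma}

\begin{proof}
For the first claim, it suffices by (F4) to show that $\hA Y_r\approx Y_{r+1}+Y_{r-1}$, where $Y_{-1}=0$. Consider a sum of $\prod\xi_e$ over the embeddings of a simple rooted graph with $v$ free vertices, none of them isolated. Its second moment is at most $n^v$ times the number of automorphisms fixing the roots. That number is $n^{o(1)}$ for all graphs below, and $O(1)$ for a broom.

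Multiplication by $\hA$ adds an edge from $i$ to the old first terminal $x$, and a factor $n^{-1/2}$. The terms in which $i$ is a new vertex give $Y_{r+1}$. The terms with $i=j$ affect only $n$ entries, each of second moment $n^{o(1)}$. In the other terms, $i$ is the image of an internal vertex $z$. If $z$ is not adjacent to $x$, the second moment is $n^{-1+o(1)}$. If it is adjacent, use
$$\xi^2=(1-p)+(1-2p)p^{-1/2}\xi.$$
The second summand gives second moment $O(1/d)$. The first deletes the edge $xz$. If $r=0$, no vertex becomes isolated and the second moment is $n^{-1+o(1)}$. If $r\ge1$, then $x$ becomes isolated, and summing over $x$ gives $1-\negl$ times the broom with handle $r-1$. There are $(\log n)^{O(1)}$ error terms, so the first claim follows.

In $\E\tr Y_0^4$, the terms with a repeated index contribute $O(n^3)$, by Lemma \ref{lem:wick} and H\"older's inequality. Consider a pattern with four distinct indices. Let $r_x$ be the number of $\cH_t$ containing the vertex $x$. Then $\sum_x(r_x-2)=D+2$ and $b\le3(D+2)$. We show that $D\ge1$. By \eqref{eq:weight} and Lemma \ref{lem:twins}, these patterns then contribute $o(n^3)$.

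Call $x$ heavy if $r_x\ge3$. Suppose that $\cH_t$ has at most one heavy vertex. Since $\cH_t$ is 2-connected, its other vertices form a connected set, and so $\cH_t\subseteq\cH_s$ for a single $s\ne t$. Both graphs are 2-connected with cycle rank $a-1$, so they are equal. But at least two of the terminals of $\cH_t$ and $\cH_s$ also belong to a third factor, a contradiction. So every $\cH_t$ has two heavy vertices. Then $\sum_x(r_x-2)\ge8/3$, and $D\ge1$.
\end{proof}

\subsection{An Operator Norm Bound}

Let $\nu=4(a_0+2)$. Fix $K$ and $z\in\{0,1\}$. Let $W$ be obtained from
$$
\frac1n\sum_{\substack{2\le r_1,\dots,r_\nu\le K+1\\\text{distinct}}}{:}Y_{r_1+z}\cdots Y_{r_\nu+z}{:}\ \otimes\ {:}Y'_{r_1-z}\cdots Y'_{r_\nu-z}{:}
$$
by setting to zero the entries $(ik,jl)$ with $\{i,j\}=\{k,l\}$.

\begin{lemma}\label{lem:tensor}
W.h.p.\ $\|W\|\le C_0K^{\nu/2}$, where $C_0$ depends only on $a_0$.
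\end{lemma}

\begin{proof}
Expand $\E\tr(WW^T)^q$ with $q=\lceil\log n\rceil$. The terminals trace out two closed walks of total length $m=4q$, with one bundle on each step. So \eqref{eq:weight} applies with $c=2$, and $P=O(\log^2n)$.

Let $V_0$ be the number of distinct terminals. Let $s$ be the number of steps whose unordered pair of terminals is used only once, and $u$ the number whose pair is used at least three times. Then
$$V_0\le2+s+\frac{m-s-u}2+\frac u3,\qquad V\le V_0+\frac{P-b}2+\frac b3.$$
Hence $D\ge b/3+u/3-s$. Lemma \ref{lem:twins} gives $\nu s\le(a_0+2)b$, that is, $s\le b/4$. Therefore
$$
b,s,u=O(D),\qquad 2V_0\ge m+4-D.
$$
We now count the patterns of defect $D$, weighted by the absolute values of their coefficients.

\emph{Terminals.} Up to relabeling, there are at most $2^kk^{3(k-2v+2)}$ closed walks of length $k$ on $v$ vertices, loops allowed, that use each of their edges at least twice \cite[Lemma 2.1.23]{AGZ}. Join our two walks by a doubled edge. For each pair $xy$ used only once, append a detour $o,x,y,x,o$ from the starting point $o$. The result is such a walk, of length $m+2+4s$. So there are at most $2^{m+2}m^{O(D)}$ patterns of terminals.

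\emph{Twins.} A branch has at most $\nu+1$ options for its twin, unless it lies on one of the $u$ exceptional steps. This gives a factor $(\nu+1)^{\nu m}m^{O(D)}$.

\emph{Handles.} There are $2q\nu$ summation variables $r$. The two bundles of a single factor $W$ have different pairs of terminals, so twins belong to different factors. Twins have equal handles. So all but $O(D)$ of the variables differ from some other variable by a prescribed amount. This leaves at most $K^{q\nu+O(D)}$ assignments.

\emph{Threads.} For a pair of twins, the weighted sum over thread lengths and isomorphisms is at most $a_0!$, by Cauchy--Schwarz. Each of the $O(D)$ other branches gives a factor at most $(ML)^{a_0}$.

By Lemma \ref{lem:twins} there remain $P^{O(D)}$ choices. Altogether, for some $C_1$ depending only on $a_0$,
$$
\E\tr(WW^T)^q\le n^2C_1^qK^{q\nu}\sum_{D\ge0}\big((\log n)^{O(1)}\vartheta\big)^D\le2n^2C_1^qK^{q\nu}.
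$$
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:long}}

In integrals against $\mu$, unprimed matrices are evaluated at $(i,j)$ and primed matrices at $(k,l)$. By Lemma \ref{lem:flat}(ii), $|\int YY'\,d\mu|\le4\|Y\|_{\rm av}\|Y'\|_{\rm av}$. We write $o_P(1)$ for a quantity whose supremum in absolute value over competitive points tends to zero in probability.

\emph{Step 1: nonlinear correlations vanish.} We show that for fixed $a,a'\ge2$,
\begin{equation}\label{eq:nonlinear}
\int\mathrm{He}_a(F)\,\mathrm{He}_{a'}(F')\,d\mu=o_P(1).
\end{equation}
Let $C_{r,s}=\int Y_rY'_s\,d\mu$. By \eqref{eq:wick}, we must show that $C_{0,0}=o_P(1)$. Put $Z=Y_0\otimes Y'_0/n$. By Lemma \ref{lem:handle},
$$
C_{r+1,s}+C_{r-1,s}-C_{r,s+1}-C_{r,s-1}=\tr\rho'\,\Xi\,\big(U_r(\hA)\otimes U_s(\hB)\big)Z+o_P(1).
$$
The trace is at most $O_{r,s}(1)(\tr\rho'\Xi^2)^{1/2}(\tr\rho'Z^2)^{1/2}$ in absolute value. Here $\tr\rho'Z^2\le4n^{-3}\|Y_0^2\|_F\|Y_0'^2\|_F$ is bounded in probability, by Lemma \ref{lem:handle}. So the trace is $o_P(1)$, by Lemma \ref{lem:flat}(iii). Taking $s=r-1$ and telescoping gives $C_{r,r}-C_{r+1,r-1}=C_{0,0}+o_P(1)$. Consequently, for fixed $K$,
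$$
C_{0,0}=\int(\Theta_0-\Theta_1)\,d\mu+o_P(1),\qquad\text{where }\ \Theta_z=\frac1K\sum_{r=2}^{K+1}Y_{r+z}Y'_{r-z}.
$$

Since $\mu$ is nonnegative with mass at most one and $\nu$ is even, $|\int\Theta_z\,d\mu|^\nu\le\int\Theta_z^\nu\,d\mu$. Expand the power. At most $\nu^2K^{\nu-1}$ terms have a repeated index $r$. By the Gaussian moment bounds, their total is dominated by a random variable that does not depend on the feasible point and has mean $O_{a_0}(1/K)+o(1)$.

In the other terms we pass to Wick products using \eqref{eq:wick}. On the support of $\mu$, the equality $\{i,j\}=\{k,l\}$ forces $(j,l)=(k,i)$. These quadruples have mass at most $1/n$, because $\tX_{ik,ki}\le X_{ik}$. Fourth moments are bounded, so we may discard them at a cost of $o_P(1)$. What remains is $K^{-\nu}\tr\rho'W$, which is at most $C_0K^{-\nu/2}$ by Lemma \ref{lem:tensor}. As $K$ is arbitrary, \eqref{eq:nonlinear} follows.

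\emph{Step 2: the linear correlation vanishes.} For an integer $s\ge2$, define
$$
\phi(x)=\frac{x^{2s-1}}{(2s-1)!!},\qquad u(x)=\frac{x^{2s}/\sqrt s+\sqrt s\,x^{2s-2}}{2\,(2s-1)!!},\qquad w(x)=1+x^2+u(x).
$$
The standard Gaussian means of $u$ and $w$ satisfy $u_*\le s^{-1/2}$ and $w_*\le3$. Since $|\phi|\le u$,
$$
\big|xy-(x-\phi(x))(y-\phi(y))\big|\le u(x)w(y)+w(x)u(y).
$$
Each of $x-\phi$, $u-u_*$ and $w-w_*$ is a combination of Hermite polynomials of degree at least two. So \eqref{eq:nonlinear} gives $\int(F-\phi(F))(F'-\phi(F'))\,d\mu=o_P(1)$. Together with Lemma \ref{lem:flat}(ii), it also gives
$$
\int u(F)w(F')\,d\mu\le o_P(1)+\frac4{n^2}\sum_{i,j}\big(u_*\,w(F'_{ij})+w_*\,u(F_{ij})\big).
$$
The last term does not depend on the feasible point and has mean at most $24s^{-1/2}+o(1)$. The same bound holds for $\int w(F)u(F')\,d\mu$. As $s$ is arbitrary, $\int FF'\,d\mu=o_P(1)$.

Finally, $\br gf=\int FF'\,d\mu+o_P(1)$, by Lemmas \ref{lem:table}(ii) and \ref{lem:flat} and the relations $\sqrt n\,g(\hA)\approx F$ and $\sqrt nf(\hB)\approx F'$. \qed

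\section{A Fractional Matching at the Threshold}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:master}(c)]
Fix $\eta\in(0,1)$ and let $R=\lfloor(1-\eta)L\rfloor$. Apply Lemma \ref{lem:dist} to both graphs, keeping the same number $n'$ of vertices in each. We work on these vertices first.

\emph{Equalizing the row sums.} Let $\gamma=d^{-1/5}$ and $r_\ell=(1+\gamma)d^\ell$. Let $r_\ell-u_i$ be the $i$th row sum of $D_\ell-(d^\ell/n)F_\ell$. By (F3), $(1-o(1))\gamma d^\ell\le u_i\le2d^\ell$. By Lemma \ref{lem:dist}, the average $\bar u$ is $(1+o(1))\gamma d^\ell$. Add
$$\frac{1}{n'-2}\Big(u_i+u_j-\frac{n'\bar u}{n'-1}\Big)$$
to each off-diagonal entry $(i,j)$, and call the result $K_\ell$. The added numbers lie between $(1-o(1))\gamma d^\ell/n$ and $5d^\ell/n$, and they sum to $u_i$ in row $i$.

So $K_\ell$ is symmetric, has zero diagonal and row sums $r_\ell$, and satisfies $D_\ell\le K_\ell\le D_\ell+6d^\ell J/n$. On $\bone^\perp$, the added matrix has the quadratic form of a diagonal matrix with entries $O(d^\ell/n)$. Hence the compressions of $d^{-\ell/2}K_\ell$ and $U_\ell(\hA)$ to $\bone^\perp$ differ negligibly in norm. Define $K'_\ell$ from $H$ in the same way.

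\emph{The feasible point.} Take $f$ from Lemma \ref{lem:f} with parameter $\lfloor R/2\rfloor+2$, and put $c_\ell=(1-L^{-3})f_\ell/(\ell+1)$. The matrix $K_\infty=J-I-\sum_{\ell=1}^Rc_\ell K_\ell$ is nonnegative, because the $D_\ell$ have disjoint supports. Its row sums equal $r_\infty=n'-1-\sum c_\ell r_\ell\sim n$. Define $K'_\infty$ likewise. Set $X=J/n'$ and
\begin{equation}\label{eq:point}
\tX=\frac1{n'}\Big(I\otimes I+\sum_{\ell=1}^R\frac{c_\ell}{r_\ell}K_\ell\otimes K'_\ell+\frac1{r_\infty}K_\infty\otimes K'_\infty\Big).
\end{equation}
This matrix is nonnegative and has the zeros required in \eqref{eq:sdp}. It satisfies $\sum_j\tX_{ik,jl}=\sum_l\tX_{ik,jl}=1/n'$. So the linear constraints hold, and $\tX-\bx\bx^T$ annihilates all vectors $\bone\otimes y$ and $y\otimes\bone$.

On $\bone^\perp\otimes\bone^\perp$, the last term in the parentheses has norm $O(L^2d^R/n)=\negl$. Up to a negligible error, the quadratic form of $n'(\tX-\bx\bx^T)$ on this space is therefore that of
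$$L^{-3}I+(1-L^{-3})\,k_f(\hA\otimes I,I\otimes\hB)\succeq(L^{-3}-\negl)I.$$
Hence $\tX\succeq\bx\bx^T$.

Let $\by$ be the indicator vector of any bijection between the deleted vertices. Replacing $(\bx,\tX)$ by $(\bx+\by,\ \tX+\bx\by^T+\by\bx^T+\by\by^T)$ gives a feasible point on all $n$ vertices. Since $K_1\ge D_1$, the term $\ell=1$ shows that its value is at least
$$
(1-O(\gamma))\,c_1nd=nd\Big(1-\frac{(1+o(1))\,\eps_*}{(1-\eta)^2}\Big).
$$
Let $\eta\to0$.
\end{proof}

The same construction shows that the PSD constraint is essential in Theorem \ref{thm:sharp}. Note that $d^{-1/6}$ is smaller than every power of $\eps_*$.

\begin{proposition}\label{prop:linear}
Assume \eqref{eq:regime} and $\eps\ge d^{-1/6}$. Then w.h.p.\ the pair $(A,-B)$ admits no certificate of the form given in \cite[Theorem 3.1]{CS}.
\end{proposition}

\begin{proof}
Such a certificate bounds $-A_{ij}B_{kl}$ from below by $u^{(ij)}_k+u^{(ij)}_l+v^{(kl)}_i+v^{(kl)}_j$, outside the entries that \eqref{eq:sdp} sets to zero. Sum this bound against any symmetric $\tX\ge0$ that has those zeros and the marginals in \eqref{eq:marg}. The result is a linear function of $X$, which the certificate requires to be at least $-\langle A,B\rangle$ at every permutation. So $\val(\tX)\le\langle A,B\rangle$, whether or not $\tX$ is PSD. But \eqref{eq:point} with $R=1$ and $c_1=1-d^{-1/5}$ satisfies these linear conditions, and has value $nd(1-O(d^{-1/5}))>\langle A,B\rangle$.
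\end{proof}

\appendix

\section{Nonbacktracking Walks}

Both appendices use the following observation.
\begin{enumerate}
\item[(E)] If a nonbacktracking walk has both ends in a graph $S$ and uses an edge outside $S$, then it adds more edges than vertices to $S$.
\end{enumerate}
Otherwise its new edges would form trees hanging from $S$, from which it could not return without backtracking. Throughout the appendices, $q=\lceil\log n\rceil$.

\begin{proof}[Proof of Lemma \ref{lem:walks}]
For odd $r$, let $E_r$ be the entrywise $r$th power of $\hA$. For even $r$, let it be the diagonal matrix of the row sums of that power. Let $Q_r$ be the weighted sum over walks of length $\ell$ whose first $\ell-r+1$ steps are nonbacktracking and whose last $r$ steps use a single edge. Then $Q_1=N_\ell$ and $N_{\ell-r}E_r=Q_r+Q_{r+1}$, where $Q_{\ell+1}=0$. This gives a form of the Ihara--Bass identity,
$$N_\ell=\sum_{r=1}^\ell(-1)^{r-1}N_{\ell-r}E_r.$$
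By (F1), $\|E_2-I\|+\sum_{r\ge3}\|E_r\|=O(d^{-0.4})$. So $N_\ell=N_{\ell-1}\hA-N_{\ell-2}+R_\ell$, with $\|R_\ell\|=O(d^{-0.4})\max_{j<\ell}\|N_j\|$. Hence $N_\ell-U_\ell(\hA)=\sum_{j=2}^\ell R_jU_{\ell-j}(\hA)$. By induction this has norm $O(\ell^3d^{-0.4})\le d^{-1/3}$.

The bound on $|N_\ell|_1$ follows from $|\hA|_1\le3\sqrt d$.

The expansion of $\E N_\ell(i,j)^{2q}$ has at most $(2q\ell)^{2q\ell}$ patterns. Consider one with nonzero mean. Let it have $E$ distinct edges and $E-k$ vertices other than $i$ and $j$. Then $E\le q\ell$, and (E) gives $E\le k\ell$. So the pattern contributes at most
$$
n^{E-k}p^Ed^{-q\ell}=d^{E-kL-q\ell}\le d^{-q\min\{\ell,L\}}.
$$
Markov's inequality and a union bound give the estimate for $|N_\ell|_\infty$.

For the last claim, repeat this computation with two walks. If $i\ne j$ and the walks are not paths, then $k\ge2$. Each of the $n^{o(1)}$ patterns therefore contributes at most $n^{-2}$.
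\end{proof}

\section{Distance Matrices}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
Let $\ell\le(1-\eta)L$. For a graph $S$, put $\omega(S)=n^{|V(S)|}p^{|E(S)|}$. In the situation of (E), adding a walk of length at most $\ell$ multiplies $\omega$ by at most $d^\ell/n\le n^{-\eta}$.

A \emph{tangle} is a shape that contains a cycle and is a union of at most $\lceil3/\eta\rceil$ nonbacktracking walks of length at most $\ell$ between its terminals. There are $n^{o(1)}$ tangles, each with $n^{o(1)}$ subgraphs. Adding the walks one at a time to the terminals shows that every tangle $\cT$ has $\omega(\cT)\le n^{1-\eta}d^\ell$.

For a shape $\cT$ and a set $F$ of its edges, define
$$
T_{\cT,F}(i,j)=p^{|E(\cT)\setminus F|}\sum_\varphi\prod_{e\in F}(A_{\varphi(e)}-p),
$$
where $\varphi$ ranges over injections of $V(\cT)$ sending the terminals to $i$ and $j$. Then $T_\cT:=\sum_FT_{\cT,F}$ counts the embeddings of $\cT$ in $G$. Call a matrix \emph{small} if it is the sum of a matrix of norm at most $n^{-c}d^{\ell/2}$ and a matrix with entries at most $n^{-c}d^\ell/n$ in absolute value, for some $c=c(\eta)>0$.

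\emph{Step 1: after $n^{1-c}$ vertices are deleted, $T_{\cT,F}$ is small for every tangle $\cT$ and every $F$.}

Suppose first that $F$ does not connect the terminals. Take absolute values and drop injectivity between components. This gives $|T_{\cT,F}(i,j)|\le n^{-2}\omega(\cT)\,\alpha_i\alpha'_j\alpha''$. The three nonnegative factors come from the component of each terminal and from the rest, and each has mean at most $2^{|F|}=n^{o(1)}$. By Markov's inequality, w.h.p.\ all these factors are at most $n^{\eta/4}$ once $n^{1-\eta/5}$ vertices are deleted. So $T_{\cT,F}$ is small.

Now suppose that $F$ connects the terminals, and regard $F$ as a shape without isolated vertices. Let $\Lambda$ be the maximum of $\omega(F)/\omega(S)$ over nonempty subgraphs $S\subseteq F$. By (P1) and (P2) of Section \ref{sec:patterns}, each of the $n^{o(q)}$ patterns in $\E\tr(T_{F,F}T_{F,F}^T)^q$ contributes at most
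$$\omega\Big(\bigcup_t\cH_t\Big)=\prod_t\big(\omega(F)/\omega(S_t)\big)^{1/2}\le n\Lambda^q.$$
The matrix $T_{\cT,F}$ is $T_{F,F}$ times a scalar of size at most $\omega(\cT)/\omega(F)$. So w.h.p., for all $\cT$ and $F$,
\begin{equation}\label{eq:crude}
\|T_{\cT,F}\|^2\le n^{o(1)}\,\frac{\omega(\cT)}{\omega(F)}\,\max_{\emptyset\ne S\subseteq\cT}\frac{\omega(\cT)}{\omega(S)}.
\end{equation}
Given $S$, add to it one of the defining walks $w$ that meets it. If this adds $e$ edges and $v$ vertices, then $v\le e\le\ell$, and $\omega$ is multiplied by $d^en^{v-e}$. Each further walk that adds an edge multiplies $\omega$ by at most $n^{-\eta}$. So the maximum in \eqref{eq:crude} is at most $d^\ell$. If $F\ne\cT$, then $\omega(\cT)/\omega(F)\le n^{-\eta}$, and $T_{\cT,F}$ is small.

Let $F=\cT$, and suppose that $\cT$ has girth above $\eta L/2$. We have $\omega(\cT)/\omega(S)\le n^{-\eta}d^\ell$ unless $S\cup w=\cT$ and $v=e$. In that case the $e$ new edges are bridges of $\cT$. If $w$ contains a cycle, then $\ell-e$ is at least the girth. If $w$ is a path, these bridges separate the terminals and so lie on every defining walk. Another defining walk then forms a cycle with $w$, of length at most $2(\ell-e)$. Either way $d^e\le n^{-\eta/4}d^\ell$, and $T_{\cT,\cT}$ is small.

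Finally, delete every vertex within distance $(1-\eta)L$ of a cycle of $G$ of length at most $\eta L/2$. By a first moment bound and (F3), this removes at most $n^{1-\eta/3}$ vertices w.h.p. If $\cT$ has girth at most $\eta L/2$, then $T_\cT$ vanishes on the remaining vertices. So $T_{\cT,\cT}=-\sum_{F\ne\cT}T_{\cT,F}$ is small.

\emph{Step 2: reduction to a path.} Let $\mathcal P_\ell$ be the path of length $\ell$. Consider a union of $\lceil3/\eta\rceil$ paths of length at most $(1-\eta)L$ with common ends, each adding a new edge. It has $\omega\le1/n$, so w.h.p.\ $G$ contains no such union. Every union of such paths with common ends in $G$ is therefore a path or a tangle.

Apply inclusion--exclusion to the paths of length at most $\ell$ from $i$ to $j$, and group the terms by their union. By M\"obius inversion over edge sets, a union with $k$ edges has a coefficient of size at most $2^k=n^{o(1)}$. A single path has coefficient one. Subtracting the same formula for $\ell-1$ shows that $D_\ell-T_{\mathcal P_\ell}$ is small.

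Similarly, a nonbacktracking walk between distinct vertices that is not a path traces out a tangle. Moreover, $(A_e-p)^r=x(A_e-p)+yp$ with $|x|,|y|\le1$. So the off-diagonal part of $d^{\ell/2}N_\ell-T_{\mathcal P_\ell,\mathcal P_\ell}$ is small.

\emph{Step 3: the remaining terms of the path.} Off the diagonal, $T_{\mathcal P_\ell,\emptyset}=(1-O(\ell^2/n))d^\ell/n$. Let $F$ be a nonempty proper set of edges of $\mathcal P_\ell$. It covers at most $2|F|$ internal vertices, so the $2q$th moment of $(n/d^\ell)T_{\mathcal P_\ell,F}(i,j)$ has at most $(4q|F|)^{4q|F|}$ patterns.

Reveal the $2q$ copies of $F$ in order. Each copy repeats at least as many internal vertices as edges, because $F$ does not connect the terminals. At least $q|F|$ edges are repeated in total, so a pattern contributes at most $d^{-q|F|}$. By Markov's inequality, w.h.p.\ $|T_{\mathcal P_\ell,F}|_\infty\le d^{-0.4|F|}d^\ell/n$ for all $F$ and $\ell$. These bounds sum to at most $d^{-1/3}d^\ell/n$.

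Combining the three steps, the off-diagonal part of $D_\ell-d^{\ell/2}N_\ell$ is a small matrix plus a matrix with entries $(1+O(d^{-1/3}))d^\ell/n$. By Lemma \ref{lem:walks}, we may absorb the diagonal of $N_\ell$ and the difference $N_\ell-U_\ell(\hA)$ into $S_\ell$. Symmetrizing $S_\ell$ and $F_\ell$ completes the proof.
\end{proof}

\end{document}
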